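\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\cH{{\cal H}}
\def\Ent{{\rm Ent}}
\def\err{{\rm err}}
\def\de{{\rm d}}
\def\hM{\widehat{M}}
\def\<{\langle}
\def\>{\rangle}

\begin{document}

\title{The Sharp Threshold for Matrix Completion\\ from $O(n)$ Noisy Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Keshavan and Montanari computed the error of a regularized spectral method for noisy matrix completion and found a phase transition. Their theorem requires order $n^2$ observed entries and noise variance of order $n$. For matrices with random factors, we extend both the error formula and the transition to $O(n)$ entries and bounded noise. Above an explicit threshold, a polynomial time algorithm achieves a nontrivial, explicit error. At or below the same threshold, no algorithm improves on the zero matrix. This converse holds for every rank and all singular values, provided the noise has a regular density and the signal-to-noise ratio of one entry is below a constant that does not depend on the rank. Its proof rests on an entropy inequality on products of spheres.
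\end{abstract}

\section{Introduction}

Consider an $m\times n$ array of the form
\begin{equation}
N=M+W,\qquad M=U\Sigma V^T,
\end{equation}
with $U\in\reals^{m\times r}$, $V\in\reals^{n\times r}$ and $\Sigma={\rm diag}(\Sigma_1,\dots,\Sigma_r)$, $\Sigma_1\ge\dots\ge\Sigma_r>0$. The noise is $W_{ij}=\tau\xi_{ij}$, where the $\xi_{ij}$ are i.i.d. with a fixed law. Each position belongs to the set $E$ independently with probability $p$. We wish to estimate $M$ from $N^E=(N_{ij})_{(i,j)\in E}$. The matrix $\Sigma$ stays fixed, while $n\to\infty$ and $m/n\to\alpha\in(0,\infty)$.

Keshavan and Montanari \cite{KM} took $p$ fixed and ${\rm Var}(W_{ij})=\sqrt{mn}\,\sigma^2$. With $\gamma_k=p\Sigma_k^2/\sigma^2$, their main theorem gives the relative square error of the spectral step of {\sc OptSpace} as
\begin{equation}\label{eq:KM}
1-\frac{\{\sum_k\Sigma_k^2(1-\gamma_k^{-2})_+\}^2}
{\|\Sigma\|_F^2\sum_k\Sigma_k^2\big(1+\frac{\sqrt\alpha}{\gamma_k}\big)\big(1+\frac1{\sqrt\alpha\gamma_k}\big)}\,.
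\end{equation}
The transition is at $\gamma_1=1$, and they announced that it is optimal under a random model for $M$.

In that scaling a single entry carries a vanishing amount of information. In collaborative filtering, by contrast, each row has few observations and each of them matters. This paper locates the transition in the latter case.

We use the following random model. Split the $r$ coordinates into \emph{blocks} of sizes $r_1,\dots,r_B$, so that $\Sigma_k$ takes a constant value $s_b$ on block $b$, and blocks with equal values have equal sizes. The rows of $U$ and $V$ are i.i.d., independent of $(E,W)$, with the uniform law $P$ on
\[
{\mathbb S}=\prod_{b=1}^B\{x\in\reals^{r_b}:\|x\|^2=r_b\}\,.
\]
Blocks of size one give i.i.d. $\pm1$ factors with arbitrary $\Sigma$. A single block gives spherical factors. The entries of $M$ are bounded and $U^TU/m,\,V^TV/n\to I$. We set
\[
\err(\hM)=\E\|\hM-M\|_F^2\,/\,\E\|M\|_F^2\,.
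\]

\subsection{Algorithm and main results}

Call a density $\phi$ \emph{regular} if it is positive and $C^2$ and, for some $A<\infty$, all $x\in\reals$ and $j=0,1,2$,
\begin{equation}\label{eq:Reg}
\int\frac{\phi^{(j)}(y-x)^2}{\phi(y)}\,\de y\le Ae^{Ax^2}.
\end{equation}
The Gaussian, logistic and Student densities, including Cauchy, are regular. We treat two regimes.
\begin{itemize}
\item[(S)] $\tau\ge0$ is fixed, $p\sqrt{mn}$ has a limit in $(0,\infty)$, and the law of $\xi_{ij}$ is arbitrary.
\item[(D)] $\tau\to\infty$, $p\sqrt{mn}/\tau^2$ has a limit in $(0,\infty)$, and $\xi_{ij}$ has a regular density.
\end{itemize}
In (S) there are $O(n)$ observations. Regime (D) covers the higher sampling rates, up to that of \cite{KM}. From now on,
\begin{align}
\gamma_k&\equiv\lim_{n\to\infty}p\sqrt{mn}\;\E\big\{\E[U_{ik}V_{jk}\,|\,N_{ij}]^2\big\}\,,\label{eq:Gamma}\\
q(\gamma)&\equiv\frac{(1-\gamma^{-2})_+^2}{\big(1+\frac{\sqrt\alpha}{\gamma}\big)\big(1+\frac1{\sqrt\alpha\gamma}\big)}\,.\nonumber
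\end{align}

The algorithm views rows and columns as the vertices of a complete bipartite graph. It runs steps 1 and 2 once for each distinct value $s=\Sigma_k$ with $\gamma_k>1$.

\vspace{0.2cm}
\noindent\begin{tabular}{lp{7.2cm}}
\hline
\multicolumn{2}{l}{{\sc PathSum} ( set $E$, entries $N^E$ )}\\
\hline
1:& Apply a function $w_s$ to each observed entry;\\
2:& Average the products of these weights along self-avoiding paths of length $O(\log n)$, and combine the lengths into a matrix $X_s$ in which the other components cancel;\\
3:& Shrink each $X_s$ and return the sum.\\
\hline
\end{tabular}
\vspace{0.2cm}

The details are in Section \ref{sec:Paths}. The model parameters are known. Running time counts arithmetic operations and evaluations of $w_s$.

\begin{thm}\label{thm:Main}
Assume (S) or (D).

(a) For every $\eta>0$, {\sc PathSum} can be run in randomized polynomial time so that
\begin{equation}\label{eq:Main}
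\lim_{n\to\infty}\err(\hM)\le1-\frac{\sum_{k=1}^r\Sigma_k^2\,q(\gamma_k)}{\|\Sigma\|_F^2}+\eta\,.
\end{equation}

(b) Let $\xi_{ij}$ have a regular density $\phi$. There is $\beta_0>0$, depending only on $\phi$, such that if $\|\Sigma\|_F^2\le\beta_0\tau^2$ and $\max_k\gamma_k\le1$, then every estimator satisfies
\[
\liminf_{n\to\infty}\err(\hM)\ge1\,.
\]
For standard Gaussian $\phi$ and a single block of any size, one can take $\beta_0=1/3$.
\end{thm}

Under the noise condition of (b), nontrivial reconstruction is thus possible if and only if $\max_k\gamma_k>1$, and it is then possible in polynomial time. The noise variance need only exceed the signal variance by a constant factor, in place of a factor of order $n$.

Unlike the theorem of \cite{KM}, ours concerns random factors and the expected error. We do not claim that (\ref{eq:Main}) is the smallest possible error above the threshold.

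\subsection{Related work}

For fixed $p$, optimal shrinkage improves (\ref{eq:KM}) to the value in (\ref{eq:Main}) \cite{Nad}. Transforming the entries replaces the inverse noise variance by the Fisher information \cite{LKZ,PWBM,MRY}. Information-theoretic limits for dense models are given in \cite{PWBM,Mio}. We include regime (D) to connect with this literature. Our contribution is regime (S).

With $O(n)$ entries, \cite{KMO} bounds the error up to constants. Saade, Krzakala and Zdeborov\'a \cite{SKZ} derived a spectral threshold by the cavity method, and listed the information-theoretic one as a further question. Bordenave, Coste and Nadakuditi \cite{BCN} and Stephan and Massouli\'e \cite{SM} proved thresholds and eigenvector correlations for non-symmetric and non-backtracking spectral methods. These are the closest results to part (a). They do not exclude better algorithms.

For rank one and $\pm1$ factors, the converse follows from work on binary models \cite{LMX,PW}. Thresholds such as (\ref{eq:Gamma}) are of Kesten--Stigum type, and beyond two states they need not be optimal \cite{BMNN}. For symmetric block models, optimality is known with three or four communities at large degree \cite{MSS}, and a recent preprint treats three communities at all degrees \cite{OAI}. We know of no earlier matching converse for noisy completion from $O(n)$ entries at rank two or more.

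Self-avoiding paths were used for community detection by Massouli\'e \cite{Mas}. Hopkins and Steurer \cite{HS} evaluated such estimators by color coding \cite{AYZ}. We add a filter that separates the components and yields the exact error. The reduction of a conditioned second moment to an optimization over couplings follows \cite{BMNN,PWBM}. The main new ingredient is Proposition \ref{propo:Entropy}, which solves that optimization uniformly in the rank. For the constant $1/3$ we use an inequality of Beckner \cite{Bec}.

\section{Examples}

\emph{Dense sampling.} In regime (D), Lemma \ref{lemma:Noise} gives $\gamma_k=J\Sigma_k^2\lim p\sqrt{mn}/\tau^2$, where $J=\int\phi'^2/\phi$. For Gaussian noise with $\tau^2=\sqrt{mn}\,\sigma^2$, this is $p\Sigma_k^2/\sigma^2$, and we recover the transition of \cite{KM}. By Cauchy--Schwarz, (\ref{eq:Main}) with $\eta=0$ is at most (\ref{eq:KM}).

\emph{Spherical factors.} Take one block, Gaussian noise, and a fixed $\beta=\|\Sigma\|_F^2/\tau^2\le1/3$. The critical number of entries is
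\[
\frac{r\sqrt{mn}}{\theta}\,,\qquad\theta=\frac{{\rm Var}(\E[M_{ij}|N_{ij}])}{{\rm Var}(M_{ij})}\,.
\]
The conditional mean is bounded, hence not linear, so $\theta>\beta/(1+\beta)$. Adding the signal variance to the noise variance in (\ref{eq:KM}) would therefore give the wrong threshold.

\emph{The converse fails without noise.} Take one block, $r=2$, $\tau=0$, $m=n$ and $p=\epsilon/n$ with $1<\epsilon<2$. Then $\gamma_k=\epsilon/2<1$. Each vertex carries a uniform angle, and an entry reveals a difference of angles up to sign. Around a cycle of $E$, these differences sum to zero modulo $2\pi$. Almost surely, changing the signs of a nonempty proper subset destroys this relation. Hence the data determine $M_{ij}$ for all rows $i$ and columns $j$ on the cycle. If the edges of a graph of minimum degree $n$ are kept with probability $\epsilon/n$, $\epsilon>1$, then a cycle of length $\Omega(n)$ survives with high probability \cite{KS}. So the optimal error stays bounded away from $1$.

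\section{Proof of Theorem \ref{thm:Main}}

There are three steps: $(i)$ bound the information that one noisy entry carries about a row; $(ii)$ sum this bound over the sampled entries, which gives part (b); $(iii)$ compute the moments of the path estimator, which gives part (a).

Order the blocks so that $s_1=\Sigma_1$. For independent $u,v\sim P$ with blocks $u_b,v_b$, put
\[
t_b=\<u_b,v_b\>/r_b,\quad z_b=r_bs_bt_b,\quad z=\textstyle\sum_bz_b=u^T\Sigma v,
\]
and $y=z+\tau\xi$. The law of $t=(t_b)$ given $u$ does not depend on $u$.

We use standard facts on spherical harmonics \cite{DX}. There is an orthogonal decomposition $L^2(P)=\oplus_l\cH_l$ over multi-degrees $l=(l_b)$, with $l_b\le1$ when $r_b=1$. Write $|l|=\sum_bl_b$ and $d_l=\dim\cH_l$. The projection $f\mapsto f_l$ onto $\cH_l$ has kernel $d_lG_l(t)$. Here $G_l(t)=\prod_bG_{l_b}(t_b)$ is a product of Gegenbauer polynomials, normalized by $G_{l_b}(1)=1$. The functions $\sqrt{d_l}\,G_l$ form an orthonormal basis for the law of $t$. A kernel $h(t)$ acts on $\cH_l$ as the scalar $\E[hG_l]$. For the unit multi-degree $e_b$ we have $G_{e_b}=t_b$.

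Let $\E_d$ denote expectation when $t$ is one coordinate of a uniform unit vector in $\reals^d$. Rodrigues' formula for a block of size $d$ reads
\begin{equation}\label{eq:Rod}
\E_d[G_l(t)\psi(t)]=\frac{\E_{d+2l}[\psi^{(l)}(t)]}{d(d+2)\cdots(d+2l-2)}\,.
\end{equation}
Define
\[
\lambda_l(y)=\E[G_l(t)|y],\quad\kappa_l=\E\lambda_l^2,\quad\kappa=\max_b\kappa_{e_b}.
\]
By symmetry, $\gamma_k=\lim p\sqrt{mn}\,\kappa_{e_b}$ for $k$ in block $b$.

For a probability density $f$ with respect to $P$, let $\Ent f=\int f\log f\,\de P$, $\bar f=\int uf\,\de P$ and
\[
\Delta(f)=2\,\Ent f-\|\bar f\|^2 .
\]
Note that $\|f_{e_b}\|=\|\bar f_b\|$.

\begin{lemma}\label{lemma:Deficit}
For all $a\in\reals^r$, $\E e^{\<a,u\>}\le e^{\|a\|^2/2}$. Further, $\Delta(f)\ge\frac1{192}\sum_b\|\bar f_b\|^4/r_b$.
\end{lemma}
\begin{IEEEproof}
Let $Z(x)$ be the moment generating function of one coordinate in a block of size $d$. It solves $Z''+(d-1)Z'/x=dZ$. For $x>0$, the function $\psi=Z'/Z\ge0$ therefore satisfies
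\[
\psi(x)=x-x^{1-d}\int_0^x\omega^{d-1}\psi(\omega)^2\,\de\omega\,.
\]
Thus $\psi(x)\le x$, which proves the first claim. Substituting this bound gives $\psi(x)\ge3x/4$ for $x^2\le d/4$. Substituting again gives $x-\psi(x)\ge x^3/(6d)$ on that range. Since $x^2/2-\log Z(x)$ is increasing, its value at $x/2$ shows that
\[
x^2/2-\log Z(x)\ge x^4/(384d)\quad\text{for }x^2\le d.
\]
Now use $\Ent f\ge\|\bar f\|^2-\log\E e^{\<\bar f,u\>}$ and $\|\bar f_b\|^2\le r_b$.
\end{IEEEproof}

\subsection{The effect of noise}

In this subsection and the next, $\phi$ is regular. We divide $N$ by $\tau$, so that $\tau=1$ and $\Sigma$ stands for $\Sigma/\tau$. Put $\beta_b=r_bs_b^2$ and $\beta=\sum_b\beta_b$. In regime (D), $\beta\to0$. In this subsection, $C,c>0$ depend only on $\phi$.

By Lemma \ref{lemma:Deficit}, $z_b$ is sub-Gaussian with variance proxy $\beta_b$. For any fixed $u$ in the convex hull of ${\mathbb S}$, $u^T\Sigma v$ is sub-Gaussian with proxy $\beta$. We combine these facts with H\"older's inequality without further mention.

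Let $\nu$ be the density of $y$, and let $\Phi(x)=\phi(\,\cdot-x)/\sqrt\nu\in L^2(\reals)$. Then $\E[G_l\Phi(z)]=\lambda_l\sqrt\nu$, which has squared norm $\kappa_l$. By Parseval's identity,
\begin{equation}\label{eq:Chi}
\chi(f)\equiv\E_v\Big\|\int(\Phi(z)-\sqrt\nu)f(u)P(\de u)\Big\|^2=\sum_{l\ne0}\kappa_l\|f_l\|^2 .
\end{equation}

\begin{lemma}\label{lemma:Noise}
If $\beta\le c$, then $\|\Phi^{(j)}(x)\|\le Ce^{Cx^2}$ for $j\le2$,
\begin{equation}\label{eq:First}
\|\lambda_{e_b}\sqrt\nu-s_b\Phi'(0)\|\le Cs_b\sqrt\beta\,,
\end{equation}
and $\kappa\ge cs_1^2$. In regime (D), $\|\Phi'(0)\|^2\to J$ and, uniformly in $u,v$,
\begin{equation}\label{eq:Lin}
\Phi(z)-\sqrt\nu=z\,\Phi'(0)+O(\beta)\,.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Jensen's inequality, $1/\nu\le\E[1/\phi(\,\cdot-z)]$. So (\ref{eq:Reg}) gives $\|\Phi^{(j)}(x)\|^2\le A\,\E e^{A(x-z)^2}$, and the first bound follows.

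Next, $\lambda_{e_b}\sqrt\nu=\E[t_b(\Phi(z)-\Phi(z-z_b))]$. Replace the increment by $z_b\Phi'(0)$ and bound the remainder using $\Phi''$. Since $\E[t_bz_b]=s_b$ and $\E(t_bz_b)^2\le3s_b^2$, this gives (\ref{eq:First}). By Cauchy--Schwarz, $\|\Phi'(0)\|\ge\int|\phi'|>0$, whence $\kappa\ge cs_1^2$.

In regime (D), $|z|\le\sqrt{r\beta}\to0$. Taylor's formula and $\E\Phi(z)=\sqrt\nu$ give (\ref{eq:Lin}). Fatou's lemma gives $\liminf\|\Phi'(0)\|^2\ge J$. Conversely, $\|\Phi'(0)\|^2\le\E\|\phi'(\,\cdot+z)/\sqrt\phi\|^2$, which tends to $J$ by (\ref{eq:Reg}) with $j=2$.
\end{IEEEproof}

The terms of degree one in (\ref{eq:Chi}) sum to at most $\kappa\|\bar f\|^2$. The next result shows that the remaining entropy $\Delta(f)$ controls all other terms. Define the seminorm $\|f\|_*^2=\sum_{|l|\ge2}\kappa_l\|f_l\|^2$.

\begin{propo}\label{propo:Entropy}
There is $\beta_0(\phi)>0$ such that, for $\beta\le\beta_0$ and every density $f$ of finite entropy, $\|f\|_*^2\le\frac89\kappa\Delta(f)$. Consequently
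\begin{equation}\label{eq:Key}
\chi(f)\le\kappa\,\big\{2\,\Ent f-\Delta(f)/9\big\}.
\end{equation}
For standard Gaussian $\phi$ and one block, $\beta_0=1/3$ suffices.
\end{propo}
\begin{IEEEproof}
We compare $f$ with a product density $g\propto e^{\<a,u\>}$. Take $a_b=\bar f_b$ if $\|\bar f_b\|^2\le r_b/16$, and $a_b=0$ otherwise. By Lemma \ref{lemma:Deficit}, the relative entropy satisfies
\begin{align}
D(f\|g)&\le\Ent f-\|a\|^2/2\nonumber\\
&\le\frac{\Delta(f)}2+8\sum_b\frac{\|\bar f_b\|^4}{r_b}\le C\Delta(f).\label{eq:Dfg}
\end{align}

\emph{Bound on $\|g\|_*$.} Put $\rho_b=\|a_b\|^2/r_b\le1$. The even moments of $t$ under $\E_d$ decrease with $d$. Hence (\ref{eq:Rod}) gives $0\le\E_d[G_le^{xt}]\le(x/d)^l\,\E_de^{xt}$ for $x\ge0$. Taking $x=\sqrt{r_b}\|a_b\|$ in each block, we get $\|g_l\|^2\le d_l\prod_b\rho_b^{l_b}$. Therefore
\[
\|g\|_*^2\le\sum_{b,b'}\rho_b\rho_{b'}\sum_{l\ge e_b+e_{b'}}d_l\kappa_l\,.
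\]
The inner sum is the squared norm of the projection of $\Phi(z)$ onto the $G_l$ with $l\ge e_b+e_{b'}$. For $b\neq b'$, this projection is unchanged if we replace $\Phi(z)$ by
\[
\Phi(z)-\Phi(z-z_b)-\Phi(z-z_{b'})+\Phi(z-z_b-z_{b'}).
\]
For $b=b'$, it is unchanged if we use $\Phi(z)-\Phi(z-z_b)-z_b\Phi'(z-z_b)$. In both cases the bound on $\Phi''$ shows that the inner sum is at most $C\beta_b\beta_{b'}$. By Cauchy--Schwarz and Lemma \ref{lemma:Deficit},
\begin{align}
\|g\|_*^2&\le C\Big(\sum_bs_b^2\|a_b\|^2\Big)^2\nonumber\\
&\le C\Big(\sum_br_bs_b^4\Big)\sum_b\frac{\|a_b\|^4}{r_b}\le Cs_1^2\beta\,\Delta(f).\label{eq:Gstar}
\end{align}

\emph{Concentration under $g$.} Let $\Gamma(h)=\sum_b\Gamma_b(h)$. Here $\Gamma_b(h)$ is the squared spherical gradient in block $b$ if $r_b\ge2$. If $r_b=1$, it is the squared difference between the values at $u_b=\pm1$. Each factor of $g$ satisfies the log-Sobolev inequality
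\[
\E[he^h]-\E e^h\log\E e^h\le C\,\E[\Gamma_b(h)e^h]
\]
with an absolute constant, by standard criteria \cite[Ch.~5]{Led}:
\begin{itemize}
\item For $r_b\ge3$, the Ricci curvature is $(r_b-2)/r_b\ge1/3$, and the Hessian of $\<a_b,u_b\>$ has norm at most $1/4$. The Bakry--\'Emery criterion applies with curvature $1/12$.
\item For $r_b=2$, the factor is a bounded perturbation of the uniform law on a circle.
\item For $r_b=1$, the inequality holds under any law on two points, with $C=1/8$.
\end{itemize}
Tensorization and Herbst's argument give $\log\E_ge^{x(h-\E_gh)}\le Cx^2\sup\Gamma(h)$ for all real $x$. The variational formula for relative entropy then yields
\begin{equation}\label{eq:T1}
\Big(\int h\,(f-g)\,\de P\Big)^2\le4C\,D(f\|g)\,\sup\Gamma(h).
\end{equation}

\emph{Bound on $\|f-g\|_*$.} Let $\widetilde\Phi(x)=\Phi(x)-\Phi(0)-x\Phi'(0)$. The kernels $\widetilde\Phi(z)$ and $\Phi(z)$ have the same coefficients for $|l|\ge2$. By Parseval and duality, $\|f-g\|_*\le\sup_h\int h(f-g)\de P$, where $h$ ranges over
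\[
h(u)=\E_v\<\varphi(v),\widetilde\Phi(u^T\Sigma v)\>,\qquad\E\|\varphi(v)\|^2\le1.
\]
We have $\|\widetilde\Phi'(x)\|\le C|x|e^{Cx^2}$. So on the convex hull of ${\mathbb S}$, for each unit vector $\omega$,
\[
\<\omega,\nabla h\>^2\le\E_v\big[(\omega^T\Sigma v)^2\|\widetilde\Phi'(u^T\Sigma v)\|^2\big]\le Cs_1^2\beta .
\]
Likewise, when $r_b=1$, the derivative $\partial_bh$ is $Cs_b^2$-Lipschitz in $u_b$, so $\Gamma_b(h)\le8(\partial_bh)^2+Cs_b^4$. Summing over blocks gives $\Gamma(h)\le Cs_1^2\beta$.

By (\ref{eq:Dfg}) and (\ref{eq:T1}), $\|f-g\|_*^2\le Cs_1^2\beta\Delta(f)$. With (\ref{eq:Gstar}) and $\kappa\ge cs_1^2$, we obtain $\|f\|_*^2\le C\beta\kappa\Delta(f)$. This proves the general claim.

\emph{The constant $1/3$.} For $r=1$ there are no terms of degree $l\ge2$, so let $r\ge2$. Beckner's inequality \cite{Bec} states that smooth functions on the sphere in $\reals^r$ satisfy
\[
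\log\E e^h\le\E h+\frac12\sum_{l\ge1}B_l\|h_l\|^2,\quad B_l=\binom{r+l-2}{l-1}.
\]
Use $\Ent f\ge\E[fh]-\log\E e^h$ with $h$ a partial sum of $\sum_{l\ge1}f_l/B_l$. Since $B_1=1$, we get $\Delta(f)\ge\sum_{l\ge2}\|f_l\|^2/B_l$. It remains to show $B_l\kappa_l\le\frac89\kappa$ for $l\ge2$.

Here $y=\sqrt{r\beta}\,t+\xi$. Let $c_l=\prod_{i=0}^{l-1}(r-1+2i)^{-1}$. The right side of (\ref{eq:Rod}) equals $c_l\E_r[(1-t^2)^l\psi^{(l)}]$. Apply this to $\psi(t)=\E[\lambda_l(y)|t]$. With $H_l$ the monic Hermite polynomial, we find
\[
\kappa_l=c_l(r\beta)^{l/2}\,\E[(1-t^2)^lH_l(\xi)\lambda_l(y)].
\]
By Cauchy--Schwarz, $\kappa_l\le c_l^2(r\beta)^l\,l!\,\E(1-t^2)^2$, and the last expectation is $(r^2-1)/(r(r+2))$. Hence $rB_l\kappa_l\le l\beta^lR_l$, where
\[
R_2=\frac{r^3}{(r^2-1)(r+2)}\le1,\quad\frac{R_{l+1}}{R_l}=\frac{r(r+l-1)}{(r+2l-1)^2}\le1.
\]
On the other hand, $r\kappa\ge r\,\E[ty]^2/\E y^2=\beta/(1+\beta)$. For $\beta\le1/3$ we conclude that $B_l\kappa_l/\kappa\le l\beta^{l-1}(1+\beta)\le8/9$.
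\end{IEEEproof}

\subsection{The effect of missing entries}

For $z=u^T\Sigma v$ and $z'=u'^T\Sigma v'$, define
\[
K(u,u',v,v')=\<\Phi(z)-\sqrt\nu,\Phi(z')-\sqrt\nu\>.
\]
The function $pmK$ converges uniformly to a continuous limit $K_\infty$. This is immediate in regime (S), and follows from Lemma \ref{lemma:Noise} in regime (D).

Let $\pi_1$ be a law for $(u,u')$ and $\pi_2$ a law for $(v,v')$. Put $I_i=D(\pi_i\|P\otimes P)$, $R=\int uu'^T\de\pi_1$, and
\[
\Psi(\pi_1,\pi_2)=\iint K_\infty\,\de\pi_1\de\pi_2-\alpha I_1-I_2 .
\]

\begin{lemma}\label{lemma:Coupling}
Under the hypotheses of part (b), there is $c>0$ such that $\Psi\le-c\|R\|_F^4$ whenever all four marginals equal $P$.
\end{lemma}
\begin{IEEEproof}
We may assume $I_1,I_2<\infty$. Let $f$ be the conditional density of $u$ given $u'$, and $f'$ that of $v'$ given $v$. Under $\pi_1\otimes\pi_2$, the pair $(u',v)$ has law $P\otimes P$. Given this pair, $z$ and $z'$ are independent. Conditioning on it and applying Cauchy--Schwarz,
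\[
\iint K\,\de\pi_1\de\pi_2\le\sqrt{\E\chi(f)\;\E\chi(f')}\,.
\]
We have $\E\,\Ent f=I_1$ and $\E\,\Ent f'=I_2$. The coordinates of $u'$ are orthonormal, so Bessel's inequality gives $\|R\|_F^2\le\E\|\bar f\|^2$. By Lemma \ref{lemma:Deficit}, $\E\Delta(f)\ge\|R\|_F^4/(192r)$. Now use (\ref{eq:Key}) and $\lim pm\kappa\le\sqrt\alpha$. For some $c'>0$,
\begin{align*}
\iint K_\infty\,\de\pi_1\de\pi_2&\le\sqrt{\alpha(2I_1-c'\|R\|_F^4)\,2I_2}\\
&\le\alpha I_1+I_2-\alpha c'\|R\|_F^4/2\,.
\end{align*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}(b)]
Let $x=(U,V)$, and let $x'=(U',V')$ be a second configuration. Let $\pi_1,\pi_2$ be the empirical laws of the paired rows of $(U,U')$ and $(V,V')$. Fix $\eta>0$. Let ${\cal T}_\delta$ be the closed set on which $\|R\|_F\ge\eta$ and all four marginals are within $\delta$ of $P$, in a metric for weak convergence. The function $\Psi$ is upper semicontinuous on a compact space. By Lemma \ref{lemma:Coupling}, we can fix $\delta>0$ with $\sup_{{\cal T}_\delta}\Psi<0$.

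Let $\E_0$ refer to the model in which the observed entries are i.i.d. with density $\nu$. Let ${\cal L}(x)$ be the likelihood ratio of the data given $x$ with respect to that model. For fixed $x,x'$,
\[
\E_0[{\cal L}(x){\cal L}(x')]=\prod_{i,j}(1+pK_{ij})\le e^{n\iint pmK\,\de\pi_1\de\pi_2}.
\]
Draw $x,x'$ independently from the prior. By Sanov's theorem, $(\pi_1,\pi_2)$ obeys a large deviation principle with speed $n$ and rate $\alpha I_1+I_2$. Varadhan's upper bound on closed sets \cite{DZ} gives, for some $c>0$ and all large $n$,
\[
\E_{x,x'}\E_0[{\cal L}(x){\cal L}(x'){\bf 1}_{{\cal T}_\delta}]\le e^{-2cn}.
\]

Now let $x$ be the truth and $x'$ a sample from the posterior. The joint law of $x$, $x'$ and the data has density ${\cal L}(x){\cal L}(x')/{\cal Z}$ with respect to the product law just used, where ${\cal Z}=\E_x{\cal L}(x)$. Also $\Pr({\cal Z}\le e^{-cn})=\E_0[{\cal Z};{\cal Z}\le e^{-cn}]\le e^{-cn}$. Hence $\Pr({\cal T}_\delta)\le2e^{-cn}$.

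Both $x$ and $x'$ have the prior law, so the marginal constraints hold with high probability. As $\eta$ is arbitrary, $R=U^TU'/m\to0$ in probability. The rows are bounded, so
\[
\E\big\|\E[M|N^E]\big\|_F^2=\E\<U\Sigma V^T,U'\Sigma V'^T\>=o(mn).
\]
The posterior mean minimizes the square error, and the claim follows.
\end{IEEEproof}

\subsection{The error of the path estimator}\label{sec:Paths}

Write $\bar n=\sqrt{mn}$. Fix a value $s$ among the $\Sigma_k$, with multiplicity $d_s$. Let $\Pi_s=\sum_{b:s_b=s}r_bt_b$. This is the kernel of the projection onto ${\cal V}_s=\oplus_{b:s_b=s}\cH_{e_b}$. By symmetry, these blocks share one function $\lambda_{e_b}$, which we call $\lambda$. Norms of kernels are $L^2$ norms, so $\|\Pi_s\|^2=d_s$.

Take a function $w$, possibly depending on $n$, with $\E[w\lambda]=1$. The kernel $h(t)=\E[w(y)|t]$ has eigenvalues $\mu_l=\E[w\lambda_l]$, and it acts as the identity on ${\cal V}_s$. Call $w$ \emph{admissible} if, for constants $C_0\ge1$ and $c_0\in(0,1)$,
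\begin{itemize}
\item[1)] $\|h\|\le C_0$;
\item[2)] $\big||\mu_l|-1\big|\ge c_0$ whenever $\cH_l\not\subset{\cal V}_s$;
\item[3)] $p\bar n/\E w^2\to\gamma\in(1,\infty)$.
\end{itemize}

Set $A_{ij}=w(N_{ij})/p$ on $E$, and $A_{ij}=0$ elsewhere. For odd $\ell$, let $X^{(\ell)}_{ij}$ be the average of the product of the weights $A$ over all self-avoiding paths of length $\ell$ from row $i$ to column $j$ in the complete bipartite graph.

Fix $C_1>1/\log\gamma$ and an integer $k_0>2C_1\log C_0+2$. Let $L=C_1\log n+O(1)$ be odd, and define
\[
F(x)=\sum_\ell F_\ell x^\ell=x^L\prod_{l:|\mu_l|>1}\Big(\frac{x^2-\mu_l^2}{1-\mu_l^2}\Big)^{k_0}.
\]
By 1) and 2), the product has bounded degree and bounded coefficients. Step 2 of the algorithm returns $X_s=\sum_\ell F_\ell X^{(\ell)}$.

\begin{lemma}\label{lemma:Paths}
For admissible weights and every $(i,j)$,
\[
\E[(X_s)_{ij}M_{ij}]\to s\,d_s,\qquad\E[(X_s)_{ij}^2]\to d_s/q(\gamma),
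\]
and $\E[(X_s)_{ij}(X_{s'})_{ij}]\to0$ for $s\ne s'$. Further, each entry of $X_s$ can be computed in randomized polynomial time, up to mean square error $o(1)$.
\end{lemma}
\begin{IEEEproof}
Here $C$ denotes constants independent of $n$, and $h^g$ is the kernel of the $g$-th power of $h$. Write $X=(X_s)_{ij}$. Given the vectors at $i$ and $j$, its mean is the kernel $F(h)$. The polynomial $F$ equals $1$ at $1$ and vanishes at the eigenvalues of modulus above $1$. By 1) and 2), $F(h)\to\Pi_s$ in $L^2$. This gives the first limit.

\emph{Expansion.} On each edge write $A=h+\zeta$. Given $U,V$, the $\zeta$'s are independent and centered. Their variance $\vartheta=\E w^2/p-\|h\|^2$ satisfies $\vartheta/\bar n\to1/\gamma$.

Expand the product along a path. \emph{Mark} the edges carrying $\zeta$, their endpoints, and $i,j$. At every other vertex $x$, apply ${\rm Id}=\E_x+({\rm Id}-\E_x)$, where $\E_x$ integrates over the vector at $x$. Mark $x$ in the second term.

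The marked graph consists of $k+1$ disjoint segments, for some $k\ge0$. Let their lengths be $a_0,\dots,a_k\ge0$, with sum $a$. They are separated by gaps of lengths $g_1,\dots,g_k\ge1$. Integrating the unmarked vertices turns a gap of length $g$ into the kernel $h^g$.

A \emph{shape} specifies $k$, the segment lengths and the parities of the gaps. It determines which marked vertices are rows and which are columns. Collecting terms, a shape contributes to $X$ the average, over injective labelings of its marked vertices, of
\begin{equation}\label{eq:Term}
{\cal C}\Big[T\prod\zeta\Big],\qquad T=\sum_gF_{a+|g|}\;h^{g_1}\otimes\dots\otimes h^{g_k}.
\end{equation}
The sum is over gap lengths with the given parities, $|g|$ is their total, and the product is over marked edges. The operator ${\cal C}$ is the product of ${\rm Id}-\E_x$ over the isolated marked vertices other than $i,j$.

There are $a+k-1=O(\log n)$ vertices to label, and rows and columns alternate within each segment. So the number of labelings is $\Lambda\ge C^{-k-1}\bar n^{a+k-1}$.

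Terms with different labeled marked graphs are orthogonal. Indeed, either some $\zeta$ occurs in just one of them, or one is centered in a vector on which the other does not depend. Each marked graph arises from at most $2^kk!$ terms, by ordering and orienting its segments. For $k\le1$ it arises from only one.

The segments and gaps of a term form a path, so the variables $t$ across its marked edges and gaps are independent. As ${\cal C}$ is a contraction, the term (\ref{eq:Term}) has second moment at most $\vartheta^a\|T\|^2$, with equality if $k\le1$. Let $X_{[k]}$ be the total contribution of shapes with $k$ gaps. Summing geometric series over $a_0,\dots,a_k$,
\begin{equation}\label{eq:Gaps}
\E X_{[k]}^2\le2^kk!\sum_{\rm shapes}\frac{\vartheta^a\|T\|^2}{\Lambda}\le\frac{C^{k+1}k!}{\bar n^{k-1}}\max\|T\|^2 .
\end{equation}

\emph{No gap.} If $k=0$, then $a\ge L$. Thus $\E X_{[0]}^2\le C\bar n(\vartheta/\bar n)^L\to0$ by the choice of $C_1$.

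\emph{At least two gaps.} Expanding in harmonics gives $\|T\|\le C_0^k\sup|\Theta|$, where
\[
\Theta=\sum_gF_{a+|g|}\;x_1^{g_1-1}\cdots x_k^{g_k-1}
\]
and $x_1,\dots,x_k$ range over the eigenvalues of $h$. The parity restrictions make $\Theta$ a signed average of unrestricted sums at the points $(\pm x_1,\dots,\pm x_k)$. An unrestricted sum equals
\[
\frac1{2\pi{\rm i}}\oint\frac{F(\omega)\,\de\omega}{\omega^{a+1}(\omega-x_1)\cdots(\omega-x_k)}
\]
over a large circle.

If $k\le k_0$, the zeros of $F$ cancel every pole outside the closed unit disk. We can then move the contour to $|\omega|=1+1/L$. There $|F|\le C$, and each $\pm\mu_l$ is at distance at least $1/L$ for large $n$. Hence $|\Theta|\le CL^k$.

If $k>k_0$, bounding the sum term by term gives $|\Theta|\le C(2L)^kn^{C_1\log C_0}$. Since $k\le2L$, equation (\ref{eq:Gaps}) and the choice of $k_0$ now give $\sum_{k\ge2}\E X_{[k]}^2\to0$.

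\emph{One gap.} Here $T=\sum_{g\ge1}F_{a+g}h^g$. For $a<L$, this is the polynomial $F(x)/x^a$ evaluated at $h$. For $a\ge L$, it is a polynomial in $h$ with bounded degree and coefficients, and no constant term. In either case $\|T\|\le C$, and $T\to\Pi_s$ for each fixed $a$.

The number of labelings is $(1+o(1))(nmn\cdots)(mnm\cdots)$, with $a_0$ factors in the first product and $a_1$ in the second. By dominated convergence,
\[
\lim\E X_{[1]}^2=d_s\lim\frac{(1+\vartheta/n)(1+\vartheta/m)}{(1-\vartheta^2/(mn))^2}=\frac{d_s}{q(\gamma)}\,.
\]
For $s\ne s'$, the corresponding sum has terms $\E[\zeta\zeta']^a\<T,T'\>/\Lambda$. It tends to zero by dominated convergence, because $\<\Pi_s,\Pi_{s'}\>=0$.

\emph{Computation.} Color the vertices uniformly at random with $\ell+1$ colors. A given path receives distinct colors with a known probability, which is at least $e^{-\ell-1}$. Dynamic programming over sets of colors computes the sum over such paths in time $2^\ell n^{O(1)}$. After normalization, this is an unbiased estimate of $X^{(\ell)}_{ij}$ given the data.

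For a fixed coloring, expand as above, without collecting gap lengths. There are at most $4^\ell$ choices of marked positions. Each gives an average over labelings with coefficients in $[0,e^{\ell+1}]$, and a gap kernel of norm at most $C_0^\ell$. The argument for (\ref{eq:Gaps}) bounds the second moment of the estimate by $\bar nC^\ell=n^{O(1)}$. Averaging over polynomially many colorings finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}(a)]
Fix $s=\Sigma_k$ with $\gamma_k>1$. The weight $w_*=\lambda/\E\lambda^2$ satisfies 3) with $\gamma=\gamma_k$.

In regime (D), its kernel is $h=\<\lambda\sqrt\nu,\Phi(z)-\sqrt\nu\>/\E\lambda^2$. By (\ref{eq:First}) and (\ref{eq:Lin}), $h\to u^T\Sigma v/s$ uniformly. The limit has eigenvalues $s_b/s$ and $0$, so $w_*$ is admissible for large $n$.

In regime (S), we first show that $\lambda_l\ne\pm\lambda$ if $\cH_l\not\subset{\cal V}_s$. We have
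\[
\E[\lambda_l(y)e^{{\rm i}\omega y}]=\E[G_le^{{\rm i}\omega z}]\;\E e^{{\rm i}\omega\tau\xi},
\]
and the last factor is nonzero near $\omega=0$. Cancel it and differentiate at $0$. Equality $\lambda_l=\pm\lambda$ would then force $\E[G_lz]=\pm s$. But $\E[G_lz]$ equals $s_b$ for $l=e_b$, and $0$ otherwise.

By Baire's theorem, the complement of the countably many hyperplanes $\E[w(\lambda_l\pm\lambda)]=0$ is dense in $L^2$. Choose $w$ in it, close to $w_*$, and normalize so that $\E[w\lambda]=1$. Since $\|h\|^2\le\E w^2$, only finitely many $|\mu_l|$ exceed $1/2$. So $w$ is admissible, with $\gamma$ as close to $\gamma_k$ as we wish.

Let $\gamma(s)$ be the value of $\gamma$ for the chosen weight $w_s$. Step 3 outputs $\hM=\sum_ss\,q(\gamma(s))X_s$. Since $\E M_{ij}^2=\|\Sigma\|_F^2$, Lemma \ref{lemma:Paths} gives
\[
\E(\hM_{ij}-M_{ij})^2\to\|\Sigma\|_F^2-\sum_sd_ss^2q(\gamma(s)).
\]
The left side is the same for all $(i,j)$. As $q$ is continuous and vanishes on $(0,1]$, this proves (\ref{eq:Main}).
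\end{IEEEproof}

\end{document}
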